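# BALANCED MATRICES ARE SUMS OF $n^{o(1)}$ TOTALLY UNIMODULAR MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every balanced (0, 1)- or (0, ±1)-matrix with $n$ columns is a sum of $2^{O((\log n)^{3/4})}$ totally unimodular (0, ±1)-matrices, each a direct sum of blocks of rank one. Consequently balanced matrices have discrepancy at most $n^{o(1)}$, and there are only $2^{n^{1+o(1)}}$ balanced matrices of order $n$. The result is applied to Tamir's location model with arbitrary costs, demands and capacities, and any balanced covering matrix. For a feasible instance, a randomized polynomial algorithm finds a placement of centers which respects the capacities, costs no more than the linear programming optimum, and falls short of each demand by at most $n^{o(1)}$.

**1. Introduction.** A (0, 1)-matrix is *balanced*, in the sense of Berge [5], when no submatrix of odd order has exactly two 1's in each row and each column. More generally, following Truemper [19], a (0, ±1)-matrix is balanced when every submatrix with exactly two nonzeros in each row and each column has entry sum divisible by four. Every totally unimodular matrix is balanced.

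A covering program with a balanced (0, 1)-matrix has an integer optimum if the costs are equal, or if all demands are one [5], [10]. Total unimodularity gives an integer optimum without either restriction. Tamir [18] proved that intersection matrices of neighborhood subtrees of a tree are balanced, and so solved these two cases of a location model. He also showed by an example that integrality fails when both costs and demands vary. We ask how far a balanced matrix can be from total unimodularity.

Rows and columns will be called *lines*, and logarithms are to base 2. Let $A[X,Y]$ be the submatrix of $A$ with row set $X$ and column set $Y$. A *decomposition* of $A$ is an identity

$$A=\sum_l \pm A[X_l,Y_l],$$

in which each submatrix is padded with zeros. The submatrices are its *pieces*, and its *load* is the largest number of pieces using the same line. A *rectangle* is a submatrix with no zero entry. Let $w(A)$ be the least load of a decomposition of $A$ into rectangles.

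*Example* 1. Call a (0, 1)-matrix with $n$ columns *nested* if the supports of its rows form a chain. Order the columns so that each support is an initial segment, and cut each segment into dyadic intervals of distinct lengths. One rectangle for each interval gives $w(A)\le \log 2n$.

Now let $A$ be one of Tamir's $m\times n$ matrices. There are points $x_i,y_j$ on a tree and radii $\rho_i,\sigma_j$ such that $a_{ij}=1$ exactly when $\operatorname{dist}(x_i,y_j)\le\rho_i+\sigma_j$. Cut the tree at a point $o$ into two parts, each receiving at most two thirds of the $m+n$ points. For points in different parts the condition reads

$$\operatorname{dist}(x_i,o)-\rho_i\le\sigma_j-\operatorname{dist}(o,y_j).$$

Thus the two cross submatrices are nested, and recursion gives $w(A)=O(\log^2(m+n))$.

A general balanced matrix comes with no tree to cut. Nevertheless, we will prove that

$$w(A)\le 2^{O((\log 2n)^{3/4})}$$

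for every balanced (0, ±1)-matrix with $n$ columns. It follows that $A$ is a sum of $n^{o(1)}$ totally unimodular matrices. The summands are signed versions of the "blocky" matrices of [13], and may have negative entries even when $A$ has none.

The principal structural results on balanced matrices are the cutset decomposition theorems of Conforti, Cornuéjols and Rao [8], and of Conforti, Cornuéjols, Kapoor and Vušković [7]. They lead to recognition algorithms, but no bound of the present kind seems to have been derived from them. We do not use them. Quantitative results are available for subclasses. Spinrad [17] showed that there are $2^{\Theta(n\log^2 n)}$ totally balanced matrices of order $n$. Aboulker et al. [1] showed that a balanced matrix with no $2\times2$ rectangle has a line with at most two nonzeros.

For all balanced (0, 1)-matrices, the best earlier bounds known to us use only the fact that their shatter functions are quadratic. This gives discrepancy $O(n^{1/4})$ by [16], and at most $2^{n^{3/2+o(1)}}$ matrices of order $n$ by [6]. We reduce the exponents $1/4$ and $3/2$ to their least possible values, $0$ and $1$.

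**2. Balancedness and rectangle decompositions.** We identify a (0, 1)-matrix with the bipartite graph whose nodes are its lines and whose edges are its 1's. Let $R_i$ be the support of row $i$, and $C_j$ the support of column $j$. A *three-path configuration* is an induced subgraph formed by three internally disjoint paths joining a row to a nonadjacent column, with no further edges. A *comatching* is a square submatrix with exactly one zero in each line.

For $r\ge1$, let $\mathcal A_r$ be the class of (0, 1)-matrices with no three-path configuration and no comatching of order $r+1$. This class is closed under transposition and under taking submatrices. The members of $\mathcal A_1$ are nested. We will see that the supports of balanced matrices lie in $\mathcal A_3$. Constants implied by $O(\cdot)$ may depend on $r$.

The proof alternates two reductions. Lemma 2 produces pieces which either have smaller $r$, or have far fewer 1's than the given matrix has entries. Lemma 7 produces pieces whose number of entries is not much larger than the number of 1's of the given matrix.

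LEMMA 1. *Let $A\in\mathcal A_r$.*

(a) *If $r\ge2$ and $a_{ij}=0$, then $A[C_j,R_i]\in\mathcal A_{r-1}$.*

(b) *Every nonempty family of row supports has a nonempty subfamily of at most $r$ members with the same intersection.*

(c) *The restriction of $A$ to $t\ge1$ rows has at most $2t^r$ distinct columns.*

*Proof.* Adding row $i$ and column $j$ to a comatching in $A[C_j,R_i]$ gives a larger comatching. This proves (a).

For (b), take a minimal such subfamily. If it has more than $r$ members, each of them misses a column belonging to all the others. This gives a comatching of order $r+1$.

For (c), work in the restricted matrix. For a nonzero column $j$ put $I=\bigcap_{i\in C_j}R_i$. Since $j\in I$, we have $C_j=\{i\mid R_i\supseteq I\}$. By (b) there are at most $t^r$ possibilities for $I$. The zero column adds at most one more. ∎

LEMMA 2. *Let $A\in\mathcal A_r$ be $m\times n$, with $r\ge2$, and let $t$ be a positive integer. Then $A$ can be partitioned into submatrices of two kinds. Those of the first kind belong to $\mathcal A_{r-1}$, and each line is used by at most $2t^r$ of them. Those of the second kind have at most $2rmn/t$ ones each, and each line is used by at most $r\log t+3$ of them.*

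*Proof.* Draw $t$ rows independently and uniformly. Let $H_j$ be the intersection of the supports of the drawn rows that contain column $j$. If there are none, let $H_j$ be the set of all columns. Call an edge $(i,j)$ *exceptional* if $H_j\not\subseteq R_i$.

We count exceptional edges by the sampling argument of [11]. By Lemma 1(b), among $t+1$ draws at most $r$ give an exceptional edge at $j$ with respect to the other $t$. By symmetry, the expected number of exceptional edges is at most $rmn/(t+1)$. With probability at least $1/2$ their number is at most $2rmn/t$. Fix such an outcome.

Group the columns by their restrictions to the drawn rows. Number the groups $Y_1,\dots,Y_q$ in nonincreasing order of the number of 1's in the restriction. Here $q\le2t^r$, and $Y_l\subseteq H_j$ for $j\in Y_l$. Choose $j_l\in Y_l$ with the fewest exceptional edges. Let $X_k$ consist of the rows $i$ for which $k$ is the largest index with $j_k\in R_i$. Let $X_0$ consist of the rows with no such index. Consider the blocks $A[X_k,Y_l]$.

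Suppose that $l<k$. Some drawn row contains $Y_l$ and misses $j_k$. Since $X_k\subseteq C_{j_k}$, the block belongs to $\mathcal A_{r-1}$ by Lemma 1(a).

Suppose that $l=k$. The rows $i\in X_k$ for which $(i,j_k)$ is not exceptional contain $Y_k$. They give a rectangle, which is of the first kind. By the choice of $j_k$, the number of other rows of $X_k$, multiplied by $|Y_k|$, is at most the number of exceptional edges. These rows give a piece of the second kind.

Finally suppose that $l>k$. No row of $X_k$ contains $j_l$, so every edge of the block is exceptional. Write the indices in binary with $\lfloor\log q\rfloor+1$ digits, and group the pairs $k<l$ by their longest common prefix. Each group is a product of two index sets, so its blocks form one submatrix of the second kind. A line is used by at most $\lfloor\log q\rfloor+1\le r\log t+2$ of these submatrices. ∎

The second reduction will first produce overlapping pieces. To correct for the overlaps we need a short inclusion–exclusion formula, in the spirit of [12].

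LEMMA 3. *Consider at most $k$ rows of a matrix in $\mathcal A_r$. The indicator vector of the union of their supports is a signed sum of $2^{O(\log^2 2k)}$ indicator vectors of intersections, each involving between one and $r$ of these supports.*

*Proof.* By Lemma 1(b) we may allow intersections of any nonempty subfamily. Let $N(p)$ be the largest number of terms needed for a matrix in $\mathcal A_r$ with at most $k$ rows and at most $p$ distinct nonzero columns. If $p<2$, all nonzero rows are equal, so $N(p)\le1$.

Suppose there are exactly $p'$ distinct nonzero columns, where $2\le p'\le p$. Take at most $r$ rows having the same intersection as all the rows. Every column other than the all-ones column has a zero in one of them. Hence some row $i$ misses at least $(p'-1)/r\ge p'/(2r)$ of the distinct nonzero columns.

Let $U'$ be the union of the other supports. Then

$$\mathbf 1_{R_i\cup U'}=\mathbf 1_{U'}+\mathbf 1_{R_i}-\mathbf 1_{U'\cap R_i}.$$

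The last term is an instance of the same problem on the columns $R_i$, with at most $(1-1/(2r))p$ distinct nonzero columns. Its intersections are again intersections of the original supports. Repeating the step on $U'$, at most $k$ times in all, gives

$$N(p)\le k\bigl(1+N((1-1/(2r))p)\bigr).$$

By Lemma 1(c) we may start from $p=2k^r$. The recursion has depth $O(\log 2k)$, and the bound follows. ∎

We now use the absence of three-path configurations. The *link* of an edge $e=(i,j)$ is $A[C_j,R_i]$. Let $\ell_0(e)$ and $\ell_1(e)$ be its numbers of zeros and ones. For distinct edges $e,f$ of a matching, write $e\to f$ if the row of $e$ has a 1 in the column of $f$. A matching is *induced* if it has no such arcs. The next proof extracts an induced subdivision by random sampling, an idea used by Kühn and Osthus [15].

LEMMA 4. *Let $A\in\mathcal A_r$ be $m\times n$, with row sums at most $s$ and column sums at most $d$, where $s,d\ge1$. Every induced matching $M$ satisfies*

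$$\sum_{e\in M}\ell_0(e)\le64(ms+nd).$$

*Proof.* Mark the lines independently, each column with probability $p=1/(8s)$ and each row with probability $q=1/(8d)$. Consider $e=(i,j)\in M$ and a zero $(i',j')$ of its link. Note that $i'\ne i$ and $j'\ne j$. Call this pair *successful* if $j'$ is the only marked column of $R_i\cup R_{i'}$, and $i'$ is the only marked row of $C_j\cup C_{j'}$. The probability of success is at least

$$pq(1-2sp-2dq)=pq/2.$$

Each $e$ occurs in at most one successful pair.

Form a bipartite multigraph $F$ on the marked lines, with an edge $i'j'$ for each successful pair. In such a pair $i$ and $j$ are unmarked, and their only marked neighbors are $j'$ and $i'$ respectively. Neither $i'$ nor $j'$ has a marked neighbor. Since $M$ is induced, the paths $j',i,j,i'$ together form an induced subgraph of $A$. Apart from isolated nodes, it is $F$ with every edge subdivided twice.

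Three parallel edges of $F$, or a cycle with a chord in its underlying simple graph, would therefore give a three-path configuration. A simple graph of minimum degree at least three has a cycle with a chord, as one sees at an end of a longest path. Thus every nonempty subgraph of the underlying simple graph has a node of degree at most two. It follows that $F$ has at most four times as many edges as nodes. Taking expectations,

$$\frac{pq}{2}\sum_{e\in M}\ell_0(e)\le4(pn+qm),$$

which is the assertion. ∎

A *transitive triple* in a matching consists of distinct edges $f,e,g$ with $f\to e$, $e\to g$ and $f\to g$. We use the following form of a theorem of Alon [2]. There is an absolute constant $c_0>0$ such that a graph on $k$ nodes, with degrees at most $D\ge2$ and with every neighborhood bipartite, has an independent set of size at least $c_0k(\log D)/D$.

LEMMA 5. *There is an absolute constant $0<c\le1$ with the following property. Let $M$ be a matching in a matrix of $\mathcal A_r$, with no transitive triple and at most $\Delta|M|$ arcs, where $\Delta\ge1$. Then $M$ contains an induced matching of size at least $c|M|/\sqrt\Delta$.*

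*Proof.* Assume that $M$ is nonempty. Induced submatchings are the independent sets of the undirected graph underlying the arcs. In this graph the in-neighbors of any node are independent, and so are its out-neighbors. Thus all neighborhoods are bipartite.

Let $\Delta_0\ge128$ be a sufficiently large absolute constant, and put $c=1/(3\sqrt{\Delta_0})$. For $\Delta\le\Delta_0$, Turán's bound $|M|/(2\Delta+1)$ suffices. For larger $\Delta$ we use induction on $\lceil\log\Delta\rceil$.

Let $M'$ consist of the members of $M$ incident with at most $4\Delta$ arcs. Then $|M'|\ge|M|/2$. From now on degrees are taken in $M'$. If at least $|M|/8$ members have out-degree at most $\Delta/64$, apply the induction hypothesis to them. It gives an induced matching of size at least

$$\frac{c|M|/8}{\sqrt{\Delta/64}}=\frac{c|M|}{\sqrt\Delta}.$$

The same argument applies to in-degrees.

Otherwise at least $|M|/4$ members of $M'$ have both degrees greater than $\Delta/64$. We show that this is impossible. Work in the square submatrix on the lines of $M'$, whose line sums are at most $5\Delta$. If $f\to e\to g$ and $f\ne g$, the row of $f$ and the column of $g$ give a zero of the link of $e$. Each of the members just mentioned therefore has

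$$\ell_0(e)\ge\frac{\Delta}{64}\Bigl(\frac{\Delta}{64}-1\Bigr)\ge2^{-13}\Delta^2.$$

Choose an induced matching among them by Alon's theorem. Lemma 4 gives

$$c_0\,\frac{|M|}{4}\,\frac{\log4\Delta}{4\Delta}\cdot2^{-13}\Delta^2\le640\,\Delta|M|.$$

This is false once $\Delta_0$ is large enough. ∎

For $K\ge2$ define

$$\Delta=(2000/c)^2K^{10},\qquad \delta=1/(8\Delta^2).$$

LEMMA 6. *Let $A\in\mathcal A_r$ have at most $m$ rows and at most $n$ columns. Let its row sums be at most $s$ and its column sums at most $d$, where $ms=nd$. Call an edge $e=(i,j)$ light if*

$$|R_i|\ge s/K^2,\qquad |C_j|\ge d/K^2,\qquad \ell_1(e)\le\delta sd.$$

*Give each row weight $1/m$ and each column weight $1/n$. Then the light edges can be covered by lines of total weight at most $1/K$.*

*Proof.* Suppose not. By the weighted König–Egerváry theorem there are numbers $y_e\ge0$ on the light edges, of total greater than $1/K$, with sum at most $1/m$ in each row and at most $1/n$ in each column.

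A light edge $e=(i,j)$ exists, so $s,d\ge1$. Moreover $\ell_1(e)\ge\max(|R_i|,|C_j|)$, which gives $s,d\ge1/(\delta K^2)\ge16\Delta$.

Put $\lambda=\Delta m/d=\Delta n/s$, and select each light edge independently with probability $\lambda y_e\le1/16$. The expected number of selected edges is at most $\Delta/d$ in any row and at most $\Delta/s$ in any column. Discard a selected edge $e=(i,j)$ in any of the following cases.

(i) Another selected edge shares a line with $e$.

(ii) More than $4\Delta$ other selected edges have their columns in $R_i$.

(iii) There are two distinct selected edges $f,g$, both different from $e$, such that the row of $f$ and the column of $g$ give a 1 of the link of $e$.

Condition on the selection of $e$. The three events have probabilities at most $1/8$, $1/4$ and $\ell_1(e)\Delta^2/(sd)\le1/8$, respectively. Hence some outcome leaves a matching of size at least $\lambda/(2K)$, with out-degrees at most $4\Delta$ and no transitive triple. By Lemma 5 it contains an induced matching of size at least $c\lambda/(4K\sqrt\Delta)$.

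Every light edge satisfies

$$\ell_0(e)\ge sd/K^4-\delta sd\ge sd/(2K^4).$$

Lemma 4 now gives

$$\frac{c\lambda sd}{8K^5\sqrt\Delta}\le128\,ms.$$

Since $\lambda sd=\Delta ms$, we obtain $\sqrt\Delta\le1024K^5/c$. This contradicts the definition of $\Delta$. ∎

The *area* of a matrix is its number of entries. Let $\Phi(A)$ be the product of the area of $A$ and its number of 1's. Neither factor increases on passing to a submatrix.

LEMMA 7. *Let $A\in\mathcal A_r$ be $m\times n$ with $E\ge1$ ones. Let $K\ge2$ and $L\ge\log2mn$. Then $A$ has a decomposition consisting of at most six pieces with $\Phi\le\Phi(A)/K$, together with pieces of area at most $KE$ whose load is $2^{O(\log^2(KL))}$.*

*Proof.* Put $s=KE/m$ and $d=KE/n$. We remove six sets of lines in turn. Each removed set, restricted to the lines still present, forms one piece.

First remove the rows of $A$ with sum greater than $s$, and the columns of $A$ with sum greater than $d$. There are at most $m/K$ and $n/K$ of them. Call the remaining matrix $B$. For the rest of the proof, supports and links are those of $B$.

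Next remove the rows with $|R_i|<s/K^2$, and the columns with $|C_j|<d/K^2$. Each of these two pieces has at most $E/K$ ones.

Finally remove the remaining rows and columns of a minimum weight cover of the light edges of $B$. By Lemma 6 there are at most $m/K$ and $n/K$ of them.

All six pieces satisfy $\Phi\le\Phi(A)/K$. Let $A[X,Y]$ be what is left. Each of its edges satisfies $\ell_1(e)>\delta sd$.

Call a row $h$ of $B$ a *partner* of row $i$ if $|R_h\cap R_i|\ge\delta s/2$. We allow $h=i$. Since $\sum_h|R_h\cap R_i|\le sd$, each row has at most $2d/\delta$ partners. For an edge $e=(i,j)$ of $A[X,Y]$,

$$\delta sd<\ell_1(e)=\sum_{h\in C_j}|R_h\cap R_i|.$$

The nonpartners contribute at most $\delta sd/2$ to this sum. Therefore $C_j$ contains at least $\delta d/2$ partners of $i$.

Select the rows of $B$ independently with probability $\min\{1,4L/(\delta d)\}$, and put $k=\lceil48L/\delta^2\rceil$. With probability at least $1/2$, both of the following hold.

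(i) For every edge $(i,j)$ of $A[X,Y]$, some selected partner of $i$ contains $j$.

(ii) Every row has at most $k$ selected partners, and every column lies in at most $k$ selected rows.

Indeed, (i) fails with probability at most $mn\exp(-2L)\le1/4$. Each count in (ii) is binomial with mean at most $k/6$, so by Chernoff's bound (ii) fails with probability at most $(m+n)2^{-k}\le1/4$. Fix a selection satisfying both conditions.

For $i\in X$, let $U_i$ be the union of the supports of its selected partners. By Lemma 3,

$$\mathbf 1_{U_i}=\sum_I\mu_i(I)\mathbf 1_I,\qquad \sum_I|\mu_i(I)|\le N,$$

where $N=2^{O(\log^22k)}$ and the $\mu_i(I)$ are integers. The sets $I$ range over the intersections of between one and $r$ selected supports. By (i), $R_i\cap Y\subseteq U_i$. Hence

$$A[X,Y]=\sum_I\ \sum_{\sigma=\pm1}\ \sum_{\nu=1}^{N}\sigma\,A\bigl[\{i\in X\mid\sigma\mu_i(I)\ge\nu\},\ I\cap Y\bigr].$$

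Each of these pieces has area at most $ms=KE$. A row is used by at most $N$ of them, and by (ii) a column is used by at most $2Nk^r$. Since $\log k=O(\log(KL))$, the proof is complete. ∎

The two reductions can now be combined.

THEOREM 1. *Fix $r$. Every $m\times n$ matrix $A\in\mathcal A_r$ satisfies*

$$w(A)\le2^{O((\log2mn)^{3/4})}.$$

*Proof.* We use induction on $r$. The case $r=1$ is in Example 1. For $r\ge2$ put

$$u=\lceil(\log2mn)^{1/4}\rceil,\qquad L=u^4,\qquad K=2^u,\qquad t=2rK\,2^{u^3}.$$

These parameters stay fixed. Let $\varphi(x)$ be the maximum of $w(B)$ over the submatrices $B$ of $A$ with $\Phi(B)\le x$, with $\varphi(x)=0$ for $x<1$.

Take such a submatrix $B$, having $E\ge1$ ones. Apply Lemma 7, and then apply Lemma 2 to each of the pieces of area at most $KE$. The load of these pieces is $2^{O(u^2)}$.

The resulting pieces of the first kind have $w\le2^{O(u^3)}$ by the induction hypothesis. Their load is at most $2^{O(u^2)}\cdot2t^r=2^{O(u^3)}$. The pieces of the second kind have at most $2rKE/t=2^{-u^3}E$ ones. Their load is at most $2^{O(u^2)}(r\log t+3)=2^{O(u^2)}$. Thus, for some $\gamma\ge3$ depending only on $r$,

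$$\varphi(x)\le6\varphi(2^{-u}x)+2^{\gamma u^2}\varphi(2^{-u^3}x)+2^{\gamma u^3}.\tag{1}$$

Set $\alpha=(\gamma+2)/u$. Then

$$6\cdot2^{-\alpha u}\le1/4,\qquad 2^{\gamma u^2-\alpha u^3}=1/4.$$

Induction on $\lceil\log x\rceil$ in (1) gives $\varphi(x)\le2\cdot2^{\gamma u^3}x^\alpha$ for $x\ge1$. Finally, $\Phi(A)\le(mn)^2\le2^{2u^4}$, so $w(A)\le2^{O(u^3)}$. ∎

We come to the main result.

THEOREM 2. *There is an absolute constant $C$ for which the following holds. Let $A$ be a balanced (0, ±1)-matrix with $n$ columns, and put*

$$\omega=\omega(n)=\bigl\lceil2^{C(\log2n)^{3/4}}\bigr\rceil.$$

(a) $w(A)\le\omega$.

(b) *$A=PQ$, where $P$ and $Q$ are (0, ±1)-matrices with at most $\omega$ nonzeros in each row of $P$ and in each column of $Q$.*

(c) *$A$ is a sum of at most $\omega^2$ totally unimodular matrices. Up to permutations and zero lines, each is a direct sum of (±1)-matrices of rank one.*

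*Proof.* A $2\times2$ rectangle of $A$ has entry sum divisible by four, and is therefore singular. Hence every nonempty rectangle of $A$ has rank one.

We check that the support matrix $(|a_{ij}|)$ belongs to $\mathcal A_3$. Both obstructions are well known [19].

In a three-path configuration each path has odd length, and so has odd entry sum. Any two of the paths form a chordless cycle, whose sum is divisible by four. Adding the three cycle sums would make twice an odd number divisible by four.

A comatching of order four contains, on three of its columns, rows with supports $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. Changing signs of columns preserves balancedness, so assume that the last row is $(1,1,1)$. By the rank one property, each of the other rows has two equal nonzeros. These three rows have total sum $2\pmod4$, a contradiction.

By Lemma 1(c), applied to the transpose, the support matrix has at most $2n^3$ distinct rows. Apply Theorem 1 to one copy of each, and put every other row in the same rectangles as its copy. Multiplying the resulting identity entrywise by $A$ proves (a).

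Write each signed rectangle as the product of a column and a row with entries $0,\pm1$. These columns and rows form $P$ and $Q$, proving (b).

Let $P_g$ retain only the $g$th nonzero of each row of $P$. Let $Q_h$ retain only the $h$th nonzero of each column of $Q$. Then $A=\sum_{g,h\le\omega}P_gQ_h$. The rank one terms of $P_gQ_h$ have disjoint row sets and disjoint column sets. This proves (c). ∎

COROLLARY 1. *The number of balanced matrices of order $n$, with entries in $\{0,1\}$ or in $\{0,\pm1\}$, is $2^{n^{1+o(1)}}$. Each has determinant at most $\omega(n)^n=n^{o(n)}$ in absolute value.*

*Proof.* In Theorem 2(b), $P$ needs at most $n\omega$ columns. Listing the nonzeros of the rows of $P$ and the columns of $Q$ leaves at most $(2n\omega+1)^{2n\omega}$ possibilities. The $n!$ permutation matrices give the lower bound.

By the Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard,

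$$(\det A)^2\le\det(PP^T)\det(Q^TQ)\le\omega^{2n}.\qquad\blacksquare$$

Berge's definition excludes submatrices of infinitely many orders. Excluding only finitely many would not give Theorem 2(a).

*Example* 2. Fix $g\ge4$. For arbitrarily large $D$ there are $D$-regular bipartite graphs of girth greater than $g$, with $n\le D^{O(g)}$ nodes on each side. (Take bipartite double covers of the graphs of [9].) Let $A$ be the corresponding matrix. Each rectangle has a single row or a single column, so it has fewer entries than lines. The rectangles of a decomposition must cover all $nD$ ones. Thus $w(A)\ge D/2=n^{\Omega(1/g)}$.

**3. The location model.** Suppose that centers are to be placed at $n$ sites to serve $m$ customers. Let $a_{ij}=1$ if site $j$ can serve customer $i$, and $a_{ij}=0$ otherwise. Customer $i$ requires $a_i\ge1$ centers. Site $j$ can hold $b_j$ centers, at cost $v_j\ge0$ each. Demands and capacities are integers, and costs are rational. The model of [18] is

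$$\text{Minimize } vz\quad\text{s.t.}\quad Az\ge a,\quad 0\le z\le b,\quad z\text{ integer}.\tag{2}$$

In [18] the matrix comes from neighborhood subtrees. Here it may be any balanced (0, 1)-matrix. We assume that (2) is feasible, and write $v^*$ for the value of its linear relaxation.

The cases of equal costs and of unit demands are solved by linear programming [5], [10], [18]. For totally balanced matrices, Hoffman, Kolen and Sakarovitch [14] solve the unit demand case by a greedy method. In general the optimum exceeds $v^*$. The two values are $3$ and $5/2$ in Example 3 of [18]. We show that the budget $v^*$ nevertheless meets all demands up to a small additive error, which does not depend on $a$, $b$ or $v$.

THEOREM 3. *Let $A$ be a balanced (0, ±1)-matrix with $n$ columns, and let $x,v$ be rational $n$-vectors. There is an integer vector $z$ with*

$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad vz\le vx,\qquad \|Az-Ax\|_\infty\le\omega(n)^2.$$

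*Proof.* Take $A=PQ$ from Theorem 2, and apply the rounding method of Beck and Fiala [4] to $Q$. Start with $z=x$.

While the set $J$ of noninteger coordinates of $z$ is nonempty, call a row of $Q$ *active* if it has more than $\omega$ nonzeros in $J$. There are fewer than $|J|$ active rows. Hence some nonzero vector supported on $J$ is orthogonal to all of them. Choose its sign so that moving along it does not increase $vz$, and move until another coordinate becomes an integer.

The product of a row of $Q$ with $z$ is constant while the row is active. Afterwards at most $\omega$ of its variables change, each by less than one. At the end $\|Q(z-x)\|_\infty\le\omega$, and multiplication by $P$ gives the result. ∎

COROLLARY 2. *Let $A$ be a balanced (0, 1)-matrix and let (2) be feasible. There is an integer $z$ with $0\le z\le b$ and $vz\le v^*$ such that*

$$(Az)_i\ge a_i-\omega(n)^2,\qquad i=1,\dots,m.$$

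*If the capacities are unbounded, the optimum of (2) is at most $v^*+\omega(n)^2\tau$, where $\tau$ is the least cost of serving every customer once.*

*Proof.* Apply Theorem 3 to an optimal solution of the relaxation. For the second statement, add $\omega^2$ copies of a cover of cost $\tau$. ∎

Berge [5] showed that the columns of a balanced (0, 1)-matrix have a two-coloring in which every row with at least two 1's meets both colors. Taking $x=(\frac12,\dots,\frac12)$ in Theorem 3 gives a quantitative counterpart.

COROLLARY 3. *Every balanced (0, ±1)-matrix with $n$ columns has discrepancy at most $2\omega(n)^2=n^{o(1)}$. That is, $\|A\chi\|_\infty\le2\omega(n)^2$ for some $\chi\in\{-1,1\}^n$.*

The error in Theorem 3 cannot be bounded by a constant, even for neighborhood subtrees.

*Example* 3. Let $(\xi_j,\eta_j)$, $j=1,\dots,n$, be points with positive coordinates. Attach site $j$ to the point $(\xi_j-\eta_j)/2$ of a long real interval, by an edge of length $(\xi_j+\eta_j)/2$. In this tree the distance from a point $x$ of the interval to site $j$ is $\max(\xi_j-x,\eta_j+x)$.

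The neighborhood with center $(\xi-\eta)/2$ and radius $(\xi+\eta)/2$ thus contains exactly the sites with $\xi_j\le\xi$ and $\eta_j\le\eta$. Beck [3] proved that some sets of $n$ points have discrepancy $\Omega(\log n)$ with respect to axis-parallel boxes. A box is a signed sum of four such quadrants, so the same lower bound holds here.

**4. Solving the location problem.** The proofs above give an algorithm for the rounded solution.

THEOREM 4. *For balanced input matrices, the decompositions of Theorem 2, the vector of Theorem 3 and the placements of Corollary 2 can be computed by a randomized algorithm in expected polynomial time.*

*Proof.* Form the support matrix and delete its repeated rows. Follow the recursion of Theorem 1, discarding zero pieces and splitting nested pieces as in Example 1.

The random choices in Lemmas 2 and 7 can be checked directly. Each succeeds with probability at least $1/2$, and is repeated until it does. The minimum weight cover of the light edges is found by a minimum cut computation. Lemmas 4–6 are needed only to bound its weight. The formula of Lemma 3 is obtained by the recursion in its proof. Thus each step takes expected time polynomial in $n$.

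The number of matrices in the whole recursion which use a given line satisfies (1), with a larger constant $\gamma$. It is therefore $n^{o(1)}$, and the number of steps is polynomial. The rectangles give $P$, $Q$ and the totally unimodular summands.

The rounding in Theorem 3 takes at most $n$ steps, each solving a linear system with coefficients $0,\pm1$. The optimal fractional solution of (2) is found by linear programming. So is the cover of cost $\tau$, since the unit demand polyhedron of a balanced matrix is integral [10]. ∎

The algorithm is not an exact method for (2), and we do not claim that the exponent $3/4$ is best possible. Example 3 shows that the rounding error must grow at least logarithmically, while Example 1 gives a polylogarithmic bound for trees. Whether $w(A)$ is polylogarithmic in $n$ for every balanced matrix is left open.
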